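# A CHARACTERIZATION OF STRONGLY ADMISSIBLE PRIORS FOR THE MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

An improper prior is *strongly admissible* when the posterior mean of every bounded function of the parameter is admissible under quadratic loss. For a $p$-dimensional normal mean, Eaton, Hobert, Jones and Lai proved that the prior $(a+|\theta|^2)^{-b}\,d\theta$ has this property when $b\ge p/2-1$. We give a necessary and sufficient condition for all priors satisfying Brown's bounded drift condition. These priors need not be symmetric, have a density or have full support. In this class, strong admissibility is equivalent to recurrence of Eaton's Markov chain, to recurrence of Brown's diffusion, and to admissibility of the posterior mean of $\theta$. In the transient case we construct a bounded analytic function whose posterior mean is strictly improved at every parameter value. The sufficient condition holds for arbitrary priors.

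**1. Introduction.** A default prior is meant to serve in many problems, so it is natural to judge it by a whole class of the estimators it produces. Eaton [3] proposed using the class of bounded parametric functions.

Let $P(dx|\theta)$ be a model and $\nu$ a prior with $\sigma$-finite marginal $M$ and formal posterior $Q(d\theta|x)$. For a bounded measurable $\phi$, an estimator $\delta$ of $\phi(\theta)$ has risk

$$r(\delta,\theta)=\int(\delta(x)-\phi(\theta))^2P(dx|\theta).$$

It is *almost-$\nu$-admissible* if any estimator whose risk is nowhere larger has the same risk $\nu$-almost everywhere. The prior is *strongly admissible* if the posterior mean $\hat\phi$ is almost-$\nu$-admissible for every such $\phi$. Eaton showed that this holds whenever the Markov chain with transition function

$$R(\cdot|\theta)=\int Q(\cdot|x)P(dx|\theta)\tag{1}$$

is recurrent. Later work passed to a conjugate chain on the sample space [8], perturbed the prior [5], reduced the dimension of the chain [6] and allowed unbounded functions [12]. These results give sufficient conditions, and they do not say what happens to strong admissibility when the chain is transient.

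EXAMPLE 1.1. Let $X\sim N_p(\theta,I_p)$. Eaton, Hobert, Jones and Lai [6] sought conditions under which a prior $g_0(|\theta|^2)\,d\theta$ is strongly admissible. Their Theorem 5.1 treats

$$\nu_{a,b}(d\theta)=(a+|\theta|^2)^{-b}\,d\theta .\tag{2}$$

It gives strong admissibility for $p\ge3$ and $p/2-1\le b\le p/2$, with $b<p/2$ when $a=0$. The proof depends on moment expansions special to this family, and it leaves the range $b<p/2-1$ undecided.

We treat general priors in this model. Let $m$ be the marginal density of $X$, and suppose that $\nabla\log m$ is bounded on the convex hull of the support of $\nu$. This is the hypothesis under which Brown [1] characterized admissibility of the posterior mean of $\theta$. Our main result, Theorem 5.1, shows that then

$$\nu\text{ is strongly admissible}\iff\text{the chain (1) is recurrent}\iff\text{Brown's diffusion is recurrent}.$$

Thus the converse of Eaton's theorem holds throughout Brown's class. One consequence is an exact integral test for $g_0$ under a mild regularity condition, which shows that the bound $b\ge p/2-1$ is sharp. The theorem also applies to asymmetric priors, discrete priors and priors on restricted parameter spaces.

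Section 2 fixes notation and states the results we use. Section 3 proves sufficiency, for every prior, by comparing two Dirichlet forms. Section 4 proves necessity and is the main part of the paper. There, transience supplies a flow on a graph, and a contraction argument converts the flow into a bounded function together with an improvement on its posterior mean. Section 5 contains the characterization and examples. The Gaussian estimates needed in Section 4 are in the Appendix.

**2. Background.**

2.1. *The normal model.* From now on $X\sim N_p(\theta,I_p)$ with $p\ge1$, and $f$ is the standard normal density. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. A prior is a nonzero Borel measure $\nu$ on $\mathbb R^p$ such that

$$m(x)=\int f(x-\theta)\,\nu(d\theta)<\infty\qquad\text{for all }x.$$

This is equivalent to $\sigma$-finiteness of $M(dx)=m(x)\,dx$, because the set on which a Laplace transform is finite is convex.

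Put $Pu(\theta)=\int u(x)f(x-\theta)\,dx$ and $Qh(x)=\int h(\theta)Q(d\theta|x)$, so that $\hat\phi=Q\phi$. Posterior moments are denoted by $E_x$, $\operatorname{Var}_x$ and $\operatorname{Cov}_x$. We repeatedly use the identities

$$\int h\,Pu\,d\nu=\int u\,Qh\,dM,\tag{3}$$

$$E_x\exp\{v\cdot(\theta-x)\}=\exp(|v|^2/2)\,\frac{m(x+v)}{m(x)} .\tag{4}$$

Differentiation gives $\nabla\log m(x)=E_x(\theta-x)$ and $\nabla Qh(x)=\operatorname{Cov}_x(h,\theta)$ for bounded $h$.

2.2. *Two notions of recurrence.* A set $B$ is *$\nu$-proper* if $0<\nu(B)<\infty$. The chain (1) is *locally-$\nu$-recurrent* (l-$\nu$-r) if, for each $\nu$-proper $B$, it returns to $B$ with probability one from $\nu$-almost every point of $B$. Its Dirichlet form is

$$\Delta(h)=\tfrac12\iint(h(\theta)-h(\eta))^2R(d\theta|\eta)\nu(d\eta)=\int\operatorname{Var}_x(h)\,M(dx).$$

The following is due to Eaton [3, 4]; see [6], Theorems 2.1, 2.2 and 2.4.

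THEOREM 2.1. *If the chain is l-$\nu$-r, then $\nu$ is strongly admissible. The chain is l-$\nu$-r if there are $\nu$-proper sets $B_k\uparrow\mathbb R^p$ such that, for each $k$, the infimum of $\Delta(h)$ over bounded $h\in L_2(\nu)$ with $h\ge I_{B_k}$ is zero.*

For Lipschitz $u$, let $\mathcal E(u)=\int|\nabla u|^2m\,dx$.

DEFINITION 2.1. The function $m$ is *parabolic* if there are compactly supported Lipschitz functions $u_n:\mathbb R^p\to[0,1]$ with $u_n\to1$ pointwise and $\mathcal E(u_n)\to0$.

Parabolicity is the variational form of recurrence for Brown's diffusion, whose generator is $u\mapsto m^{-1}\operatorname{div}(m\nabla u)$. See [1], Theorem 4.3.1, and [11], Section 2.

2.3. *Bounded drift.* Let $K$ be the closed convex hull of the support of $\nu$, and let $K_1=\{x:\operatorname{dist}(x,K)\le1\}$.

ASSUMPTION 2.1. $\sup_{x\in K}|\nabla\log m(x)|<\infty$.

THEOREM 2.2 (Brown [1]). *If the posterior mean $x+\nabla\log m(x)$ is admissible for $\theta$ under quadratic loss, then $m$ is parabolic. Under Assumption 2.1 the converse holds.*

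LEMMA 2.1. *Under Assumption 2.1 there is a $\kappa\ge1$ such that, on $K_1$, $|\nabla\log m|\le\kappa$ and $|\nabla Qh|\le2\kappa\|h\|$ for all bounded $h$.*

PROOF. It suffices to bound $E_x|\theta-x|$ on $K_1$. First let $x\in K$. Choose a $\frac12$-net $V$ of $\{v:|v|\le2,\ x+v\in K\}$ whose size is bounded in terms of $p$. If $\theta\in K$ and $|\theta-x|\ge2$, convexity provides a $v\in V$ within $\frac12$ of $2(\theta-x)/|\theta-x|$. Then $v\cdot(\theta-x)\ge\frac32|\theta-x|$. By (4), $E_x\exp(\frac32|\theta-x|)$ is therefore bounded on $K$.

For $|y|\le1$, the density of $Q(\cdot|x+y)$ with respect to $Q(\cdot|x)$ is $\exp\{y\cdot(\theta-x)\}$ divided by its mean. By Jensen's inequality this mean is at least $\exp(-|\nabla\log m(x)|)$. The bound on $K_1$ follows. □

**3. A comparison argument.** Assumption 2.1 is not needed in this section. As in Hobert and Robert [8], we move the problem to the sample space. There we apply the Gaussian Poincaré inequality [2], $\operatorname{Var}u(X)\le E|\nabla u(X)|^2$.

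THEOREM 3.1. *If $m$ is parabolic, then the chain (1) is l-$\nu$-r and $\nu$ is strongly admissible.*

PROOF. Take $u_n$ as in Definition 2.1 and put $h_n=Pu_n$. By (3), $\int h_n^2\,d\nu\le\int u_n^2\,dM<\infty$. Since the variance is the smallest mean squared deviation from a constant,

$$\Delta(h_n)\le\iint(h_n(\theta)-u_n(x))^2P(dx|\theta)\nu(d\theta)\le\int P|\nabla u_n|^2\,d\nu=\mathcal E(u_n)\to0 .$$

By dominated convergence, $h_n\to1$ uniformly on each ball $B$, so $2h_n\ge I_B$ for large $n$. Large balls about the origin are $\nu$-proper, and Theorem 2.1 applies. □

COROLLARY 3.1. *Every prior with $\nu\{|\theta|\le r\}=O(r^2\log r)$ as $r\to\infty$ is strongly admissible.*

PROOF. With $Z$ standard normal, $M\{|x|\le r\}\le E\,\nu\{|\theta|\le r+|Z|\}=O(r^2\log r)$. Put $s_n=\sum_{k\le n}1/k$. Let $u_n$ be the radial function that equals one for $|x|\le2$, falls linearly by $1/(ks_n)$ across $2^k\le|x|\le2^{k+1}$ for $k=1,\dots,n$, and then vanishes. Its energy is $O(s_n^{-2}\sum_{k\le n}1/k)$, which tends to zero. □

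The priors in Theorems 5.1 and 5.2 of [6] have mass $O(r^2)$, so the corollary contains both results.

**4. Transience and inadmissibility.** This section proves the following.

THEOREM 4.1. *Suppose Assumption 2.1 holds and $m$ is not parabolic. Then there are a bounded real-analytic function $\phi$ and a bounded estimator $\delta$ such that $r(\delta,\theta)<r(\hat\phi,\theta)$ for every $\theta\in\mathbb R^p$.*

For bounded $g$ and $\phi$, define $A_g\phi=\phi\,Pg-P(g\,Q\phi)$. Expanding the square gives

$$r(\hat\phi+\alpha g,\theta)-r(\hat\phi,\theta)=\alpha^2P(g^2)(\theta)-2\alpha A_g\phi(\theta).\tag{5}$$

So we seek $g$ and $\phi$ for which $A_g\phi$ exceeds a positive multiple of $P(g^2)$. If $g$ has compact support and $h$ is bounded, (3) gives

$$\int h\,A_g\phi\,d\nu=\int g(x)\operatorname{Cov}_x(\phi,h)\,M(dx).\tag{6}$$

Thus $A_g\phi$ behaves like the divergence of a current with potential $\phi$ and conductance $g$. We place positive bumps of $g$ at the vertices of a coarse graph and much smaller bumps at the midpoints of its edges. The small bumps may be negative. This lets a prescribed current run in either direction along each edge while $\phi$ stays bounded.

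The construction depends on a scale $L\ge2$, which will eventually be fixed and large. In this section and the Appendix, $C$ denotes a positive constant depending only on $p$ and $\kappa$, while $C_L$ may also depend on $L$. Both may change from line to line.

4.1. *A graph in $K$.* Let $\mathcal N$ be a maximal subset of $K$ whose points are at mutual distance at least $L$. Each point of $K$ is at distance less than $L$ from $\mathcal N$. For $n\ge1$, a ball of radius $nL$ contains at most $Cn^p$ points of $\mathcal N$. We denote these points by $i,j,l$ and put $d_{ij}=|i-j|/L$.

A pair $e=\{i,j\}$ of distinct points is an *edge* if

$$d_{il}^2+d_{jl}^2\ge d_{ij}^2+\tfrac12\qquad\text{for all }l\in\mathcal N\setminus e .$$

This is a variant of the Gabriel graph [7]. Let $x_e$ be the midpoint of $e$, $d_e=d_{ij}$ and $d_{el}=|l-x_e|/L$. The parallelogram law gives

$$d_{il}^2+d_{jl}^2=2d_{el}^2+d_e^2/2,\qquad\text{and hence}\qquad4d_{el}^2\ge d_e^2+1\quad(l\notin e).\tag{7}$$

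Some point of $\mathcal N$ is at distance less than $L$ from $x_e$. Whether or not it belongs to $e$, this forces $d_e<2$. In particular, all degrees are at most $C$.

By greedy coloring, choose $\varepsilon_i\in[0,1]$ so that the values at adjacent vertices differ by at least $1/C$. Label the endpoints of each edge $e^+$ and $e^-$, with $\varepsilon_{e^+}>\varepsilon_{e^-}$. A *flow* is a real function $F$ on the edges. Writing $\mathbf 1_i$ for the indicator of the vertex $i$, its divergence is

$$\operatorname{div}F=\sum_eF(e)(\mathbf 1_{e^+}-\mathbf 1_{e^-}).$$

LEMMA 4.1. *Distinct $i,j$ can be joined by a simple path whose vertices are within $|i-j|+CL$ of both $i$ and $j$. If $\{i,j\}$ is an edge, the path is that edge. Otherwise each edge $e$ of the path satisfies $d_e^2\le d_{ij}^2-\frac12$.*

PROOF. If $\{i,j\}$ is not an edge, some third vertex $l$ has $d_{il}^2+d_{jl}^2<d_{ij}^2+\frac12$. Both terms on the left are at least one, so both are less than $d_{ij}^2-\frac12$. Replace the pair by $\{i,l\}$ and $\{l,j\}$, and repeat. When $d_{ij}\le3$ this stops within 16 rounds and gives a path with boundedly many edges.

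When $d_{ij}>3$, mark points at spacing at most $L$ on the segment from $i$ to $j$, and replace each by a nearest vertex. Consecutive vertices are within $3L$ and can be joined as above. Each edge used has $d_e^2<4<d_{ij}^2-\frac12$. In both cases, finish by erasing loops. □

Let $\gamma_{ij}$ be the unit flow along this path. It takes values in $\{0,\pm1\}$, and $\operatorname{div}\gamma_{ij}=\mathbf 1_i-\mathbf 1_j$. For a fixed edge $e$,

$$\#\{(i,j):d_{ij}\le n,\ \gamma_{ij}(e)\ne0\}\le Cn^{2p}.\tag{8}$$

4.2. *A flow with positive divergence.* Passing between a continuous space and a net is a method of Kanai [9], and the description of transience by flows is due to Lyons [10]. Our flow is a discrete version of the logarithmic gradient of a superharmonic function, familiar from [1] and [13].

PROPOSITION 4.1. *There are a flow $F$ and numbers $0<\rho_i\le C$ such that*

$$|\log(\rho_i/\rho_j)|\le C|i-j|,\qquad|F(e)|\le C_L\,\rho_{e^+}m(e^+),\qquad\operatorname{div}F(i)\ge\tfrac12\rho_i^2m(i).\tag{9}$$

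PROOF. For $i\ne j$ put

$$c_{ij}=\sqrt{m(i)m(j)}\,\exp(-4\kappa|i-j|),\qquad k_{ij}=c_{ij}/m(i),$$

and set $c_{ii}=k_{ii}=0$. By Lemma 2.1, for $i\neq j$ the number $k_{ij}$ lies between $\exp(-\frac92\kappa|i-j|)$ and $\exp(-\frac72\kappa|i-j|)$. Hence $\sum_jk_{ij}\le C$.

Consider the chain on $\mathcal N$ with transition probabilities proportional to $c_{ij}$. Fix a vertex $o$, and let $v_i$ be the probability of reaching $o$ from $i$, with $v_o=1$. Then $v_i>0$ and $\sum_jc_{ij}(v_i-v_j)\ge0$ for all $i$.

We first show that $v$ is not constant. Suppose $v\equiv1$. Take finite sets $\mathcal N_n\uparrow\mathcal N$ containing $o$, and let $v^{n}_i$ be the probability of reaching $o$ before leaving $\mathcal N_n$. Then $v^n\uparrow1$, and summation by parts gives

$$\tfrac12\sum_{i,j}c_{ij}(v^n_i-v^n_j)^2=\sum_jc_{oj}(1-v_j^n)\to0 .$$

The functions $\zeta_i(x)=(2L-|x-i|)_+/\sum_j(2L-|x-j|)_+$ form a Lipschitz partition of unity on $K$. Let $\Pi$ be the nearest point projection onto $K$, and put $U_n(x)=\sum_iv_i^n\zeta_i(\Pi x)$.

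The open sets $O_i=\{x:|\Pi x-i|<L\}$ cover $\mathbb R^p$. Since $|x-\theta|^2\ge|x-\Pi x|^2+|\Pi x-\theta|^2$ for $\theta\in K$, we have $m(x)\le m(\Pi x)\exp(-|x-\Pi x|^2/2)$. Hence $M(O_i)\le C_Lm(i)$. Almost everywhere on $O_i$,

$$|\nabla U_n|^2\le C_L\sum_{j:\,d_{ij}<3}(v_i^n-v_j^n)^2,$$

and $m(i)\le C_Lc_{ij}$ for the $j\ne i$ in this sum. Therefore $\mathcal E(U_n)\to0$.

Also, $U_n\to1$ pointwise, and $U_n\in L_2(M)$ because it vanishes outside finitely many $O_i$. Multiplying $U_n$ by $\min\{1,(2-|x|/r_n)_+\}$, with $r_n\to\infty$ fast enough, shows that $m$ is parabolic. This is a contradiction.

Now define

$$s_{ij}=\frac{v_i-v_j}{v_i+v_j},\qquad\rho_i^2=\sum_jk_{ij}s_{ij}^2,\qquad F=\tfrac12\sum_{i\ne j}c_{ij}s_{ij}\gamma_{ij}.$$

Here and below, sums over $i\ne j$ run over ordered pairs. Since $v$ is not constant, $0<\rho_i\le C$. Moreover,

$$|s_{ij}|\le\rho_i\exp(\tfrac94\kappa|i-j|).\tag{10}$$

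The quantity $|s_{ij}|=\tanh(\frac12|\log(v_i/v_j)|)$ satisfies the triangle inequality. Also, $k_{lj}\le k_{ij}\exp(\frac92\kappa|i-l|)$ for $j\ne i$. Hence

$$\rho_l^2\le2s_{il}^2\sum_jk_{lj}+2\sum_jk_{lj}s_{ij}^2\le C\rho_i^2\exp(\tfrac92\kappa|i-l|).$$

Distinct vertices are at distance at least one, so the first part of (9) follows.

Suppose $\gamma_{ij}(e)\ne0$ and put $l=e^+$. By Lemma 4.1, (10) and $|s_{ij}|\le|s_{li}|+|s_{lj}|$,

$$c_{ij}|s_{ij}|\le C_L\,m(l)\rho_l\exp\{(1-4+\tfrac94)\kappa|i-j|\}.$$

With (8), this shows that the series for $F(e)$ converges absolutely and obeys the second part of (9).

Finally,

$$s_{ij}-\frac{v_i-v_j}{2v_i}=\frac{(v_i-v_j)^2}{2v_i(v_i+v_j)}\ge\tfrac12s_{ij}^2 .$$

Multiply by $c_{ij}$ and sum over $j$. Since $\operatorname{div}F(i)=\sum_jc_{ij}s_{ij}$, this gives the third part. □

4.3. *Weights and a partition of unity.* Let $\beta_x$ be the uniform probability density on the ball of radius $1/L$ about $x$. Put $q_x=P\beta_x$ and

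$$\bar m(x)=\int q_x\,d\nu=\int\beta_x\,dM .$$

On $K$ we have $m/C\le\bar m\le Cm$. Write $\beta_e$ and $q_e$ when $x=x_e$. Given numbers $\sigma_i\in[0,1]$, to be chosen below, define

$$w_i=\rho_i\exp(L\sigma_i),\qquad w_e=\sqrt{w_{e^+}w_{e^-}}\,\exp(-L^2d_e^2/8),\qquad H_e=w_e\bar m(x_e).$$

The weights are bounded by $C_L$, and

$$|\log(w_i/w_j)|\le C|i-j|.\tag{11}$$

On the parameter space, set

$$D=\sum_iw_iq_i,\qquad\chi_i=w_iq_i/D,\qquad\phi_0=\sum_i\varepsilon_i\chi_i .$$

These series converge locally uniformly, and the $\chi_i$ form a partition of unity. Their overlaps are measured by

$$\Gamma_{ij}=\int D\chi_i\chi_j\,d\nu\quad(i\ne j),\qquad\Gamma_{el}=w_e\int\chi_lq_e\,d\nu\quad(l\notin e).$$

For $l\notin e$, let $e(l)$ be an endpoint of $e$ nearest to $l$. Put $\chi_e^+=\chi_{e^+}+\sum_{l\notin e:\,e(l)=e^+}\chi_l$, so that $0\le\chi_e^+\le1$. For every edge $e$ and vertex $l$, define linear functionals

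$$T_{el}(\phi)=w_e\int\beta_e\operatorname{Cov}_x(\phi,\chi_l)\,dM,\qquad T_e(\phi)=w_e\int\beta_e\operatorname{Cov}_x(\phi,\chi_e^+)\,dM .$$

By (3),

$$|T_e(\phi)|\le2\|\phi\|H_e,\qquad|T_{el}(\phi)|\le2\|\phi\|\Gamma_{el}\quad(l\notin e).\tag{12}$$

Since $\sum_l\chi_l=1$, we have $\sum_lT_{el}=0$. Comparing coefficients then gives

$$\sum_lT_{el}\mathbf 1_l=T_e\,(\mathbf 1_{e^+}-\mathbf 1_{e^-})+\sum_{l\notin e}T_{el}\,(\mathbf 1_l-\mathbf 1_{e(l)}).\tag{13}$$

The next result says that the bump at $x_e$ can drive a current of order $H_e$ along $e$, while all other currents routed through $e$ are smaller by a factor of order $1/L$. It is proved in the Appendix.

PROPOSITION 4.2. *For all sufficiently large $L$, the $\sigma_i$ can be chosen so that, for every edge $e$,*

$$w_eq_e\le3(w_{e^+}q_{e^+}+w_{e^-}q_{e^-})\quad\text{on }\mathbb R^p,\tag{14}$$

$$\sum_{i\ne j}\Gamma_{ij}|\gamma_{ij}(e)|+\sum_{e'}\sum_{l\notin e'}\Gamma_{e'l}\,|\gamma_{l,e'(l)}(e)|\le CH_e/L,\tag{15}$$

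$$T_e(\phi_0)\ge H_e/C.\tag{16}$$

4.4. *A fixed point.* Choose the $\sigma_i$ in this way. By (9) and (11), there is an $\eta>0$, depending on $L$, such that $\eta|F(e)|\le H_e/L$ for all $e$.

For a bounded continuous $\phi$ and a bounded family $t=(t_e)$ of real numbers, put

$$g_t=\sum_et_ew_e\beta_e,\qquad S_i\phi=\frac{P\{\beta_i\,(Q\phi-Q\phi(i))\}}{q_i},\qquad u_i=\varepsilon_i+S_i\phi .$$

Lemma 2.1, (14) and the bound on degrees give

$$\|S_i\phi\|\le C\|\phi\|/L,\qquad P|g_t|\le C\|t\|D,\qquad|A_{g_t}\phi|\le C\|t\|\,\|\phi\|\,D .\tag{17}$$

Define the antisymmetric array $J_{ij}=\int D\chi_i\chi_j(u_i-u_j)\,d\nu$ and the flow

$$G_{\phi,t}=\tfrac12\sum_{i\ne j}J_{ij}\gamma_{ij}+\sum_e\sum_{l\notin e}t_eT_{el}(\phi)\,\gamma_{l,e(l)} .$$

The series converge absolutely at each edge, by (12) and (15).

PROPOSITION 4.3. *For sufficiently large $L$ there are a continuous $\phi$ with $\|\phi\|\le2$ and a family $t$ with $\|t\|\le L^{-1/2}$ such that*

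$$\phi=\sum_i\chi_iu_i-A_{g_t}\phi/D,\tag{18}$$

$$t_eT_e(\phi)+G_{\phi,t}(e)=\eta F(e)\qquad\text{for every edge }e.\tag{19}$$

PROOF. Let $\mathcal S$ be the set of pairs $(\phi,t)$ with $\phi$ continuous, $\|\phi-\phi_0\|\le L^{-1/4}$ and $\|t\|\le L^{-1/2}$. It is complete in the metric

$$\max\{L^{1/4}\|\phi-\phi'\|,\ L^{1/2}\|t-t'\|\}.$$

Equations (18) and (19) say that $(\phi,t)$ is fixed by the map

$$\phi^*=\phi_0+\sum_i\chi_iS_i\phi-\frac{A_{g_t}\phi}{D},\qquad t_e^*=\frac{\eta F(e)-G_{\phi,t}(e)-t_eT_e(\phi-\phi_0)}{T_e(\phi_0)} .$$

On $\mathcal S$, (12), (15) and (17) give

$$|G_{\phi,t}(e)|\le\frac{CH_e}L,\qquad|G_{\phi,t}(e)-G_{\phi',t'}(e)|\le\frac{CH_e}L(\|\phi-\phi'\|+\|t-t'\|).$$

Using (12), (16) and (17), we obtain $\|\phi^*-\phi_0\|\le CL^{-1/2}$ and $\|t^*\|\le CL^{-3/4}$. So the map preserves $\mathcal S$ for large $L$. The same bounds and bilinearity give

$$\|\phi^*-\phi'^*\|\le CL^{-1/2}\|\phi-\phi'\|+C\|t-t'\|,$$

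$$\|t^*-t'^*\|\le CL^{-1/2}\|\phi-\phi'\|+CL^{-1/4}\|t-t'\|.$$

The Lipschitz constant on $\mathcal S$ is thus at most $CL^{-1/4}$. For large $L$, Banach's fixed point theorem applies. □

4.5. *The improved estimator.*

PROOF OF THEOREM 4.1. Fix $L$, $\phi$ and $t$ as in Proposition 4.3, with $L$ so large that $P|g_t|\le D/2$. Put

$$g=\sum_iw_i\beta_i+g_t,\qquad y_i=\varepsilon_i-Q\phi(i).$$

Then $g$ is bounded and $q_iu_i=P\{\beta_i(Q\phi+y_i)\}$. Multiplying (18) by $D$ therefore gives

$$A_g\phi=\sum_iw_iy_iq_i .\tag{20}$$

In particular, $\phi=P(gQ\phi+\sum_iw_iy_i\beta_i)/Pg$, where $Pg\ge D/2>0$. Gaussian convolutions of bounded functions are real-analytic, so $\phi$ is real-analytic.

We next identify the $y_i$. By (3), $\int q_i(u_i-\phi)\,d\nu=y_i\bar m(i)$. By (18),

$$w_iq_i(u_i-\phi)=\sum_jD\chi_i\chi_j(u_i-u_j)+\chi_iA_{g_t}\phi .$$

Integrate this against $\nu$ and apply (6) to each term of $g_t$. Termwise integration is justified because the series of absolute values are at most $Cw_iq_i$. The result is

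$$w_iy_i\bar m(i)=\sum_{j\neq i}J_{ij}+\sum_et_eT_{ei}(\phi).$$

By (13), the right side is the divergence at $i$ of the left side of (19). Hence, by (9),

$$w_iy_i=\eta\,\frac{\operatorname{div}F(i)}{\bar m(i)}\ge\frac{\eta\,w_i^2}{C_L}.\tag{21}$$

Each point lies in the support of at most $C$ of the bumps, and $\beta_x^2\le C_L\beta_x$. Also $w_e\le C_Lw_{e^\pm}$ by (11). Using (14), we get

$$P(g^2)\le C_L\Big(\sum_iw_i^2q_i+\sum_ew_e^2q_e\Big)\le C_L\sum_iw_i^2q_i .$$

With (20) and (21), this shows that $A_g\phi>0$ and $A_g\phi\ge\alpha P(g^2)$ on $\mathbb R^p$ for some $\alpha>0$. Take $\delta=\hat\phi+\alpha g$. By (5),

$$r(\delta,\theta)-r(\hat\phi,\theta)\le-\alpha A_g\phi(\theta)<0\qquad\text{for all }\theta .\qquad\square$$

**5. The characterization and its applications.** The two preceding sections combine to give the main result.

THEOREM 5.1. *Let $X\sim N_p(\theta,I_p)$ with $p\ge1$, and let $\nu$ be any prior satisfying Assumption 2.1. The following are equivalent:*

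(i) *$\nu$ is strongly admissible;*

(ii) *the posterior mean of every bounded real-analytic function is almost-$\nu$-admissible;*

(iii) *$m$ is parabolic;*

(iv) *the chain (1) is l-$\nu$-r;*

(v) *the posterior mean of $\theta$ is admissible under quadratic loss.*

*The implications* (v) ⇒ (iii) ⇒ (iv) ⇒ (i) *hold for every prior.*

PROOF. Theorems 3.1 and 2.1 give (iii) ⇒ (iv) ⇒ (i), and (i) clearly implies (ii). Theorem 4.1 gives (ii) ⇒ (iii). The statements about (v) are Theorem 2.2. □

REMARK 5.1. Remark 5.1 of [6] distinguishes strong admissibility from the classical problem of estimating $\theta$. Under Assumption 2.1 the two problems select exactly the same priors. We make no claim about the necessity of (iii) or (iv) for strong admissibility when that assumption fails.

We now return to Example 1.1. Parabolicity of a positive continuous function $\pi$ is defined as in Definition 2.1, with $\pi$ in place of $m$.

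THEOREM 5.2. *Let $\nu$ be finite on bounded sets. Suppose that outside some ball it has a density lying between two positive multiples of a function $\pi$ with $\log\pi$ Lipschitz on $\mathbb R^p$. Then $\nu$ is strongly admissible if and only if $\pi$ is parabolic. If this density is $g_0(|\theta|^2)$, then $\nu$ is strongly admissible if and only if*

$$\int^\infty\frac{dr}{r^{p-1}g_0(r^2)}=\infty .\tag{22}$$

PROOF. Integrating over the unit ball about $x$ shows that $m(x)/\pi(x)$ is bounded away from zero for large $|x|$. By continuity the same holds on $\mathbb R^p$.

Since $\pi$ varies at most exponentially and $f$ has Gaussian tails, $\int(1+|\theta-x|)f(x-\theta)\nu(d\theta)$ is at most a constant times $\pi(x)$. Thus Assumption 2.1 holds, and $m$ is comparable to $\pi$; compare [11], Lemma 2.3. The first claim follows from Theorem 5.1.

The second claim now reduces to Brown's radial test for parabolicity [1], whose proof is short. For a large $r_0$, let $\Phi(r)$ be the integral in (22) over $[r_0,r]$, with $\Phi=0$ on $[0,r_0]$. If $\Phi(\infty)=\infty$, then $u_n(x)=(1-\Phi(|x|)/n)_+$ has energy $O(1/n)$.

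If $\Phi(\infty)<\infty$, the Cauchy–Schwarz inequality along rays bounds the mean of $u^2$ over $\{|x|=r_0\}$ by a constant times $\mathcal E(u)$, for every compactly supported Lipschitz $u$. This excludes parabolicity. □

EXAMPLE 5.1. Consider (2) for any $p\ge1$, $a\ge0$ and real $b$, with $b<p/2$ if $a=0$. By (22), $\nu_{a,b}$ is strongly admissible *if and only if* $b\ge p/2-1$. This decides the whole range left open in [6], including the case $b=0$ raised in Example 1.1 there.

The test also resolves the boundary. If $\nu$ is finite on bounded sets and has a density comparable to $|\theta|^{2-p}(\log|\theta|)^c$ at infinity, then it is strongly admissible exactly when $c\le1$.

EXAMPLE 5.2. Let $\nu$ be Lebesgue measure on a closed convex set $K$ with nonempty interior. Fix $x\in K$ and use polar coordinates about $x$. Given the direction, the posterior law of $|\theta-x|$ is a chi distribution truncated above. Hence $E_x|\theta-x|\le\sqrt p$, and Theorem 5.1 applies to every such restricted parameter space.

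For instance, let $p\ge2$, $0<\alpha\le1$ and

$$K=\{(\theta_1,\theta'):\theta_1\ge0,\ |\theta'|\le\theta_1^\alpha\}.$$

Then $\nu$ is strongly admissible exactly when $\alpha(p-1)\le1$. Sufficiency follows from Corollary 3.1.

For necessity, note that $m$ is bounded away from zero on $K\cap\{x_1\ge1\}$. Apply the Cauchy–Schwarz inequality along the curves $r\mapsto(r,r^\alpha y)$, $r\ge1$, $|y|\le1$. For compactly supported Lipschitz $u$, it bounds $\int_{|y|\le1}u(1,y)^2dy$ by a constant times $\mathcal E(u)\int_1^\infty r^{-\alpha(p-1)}dr$. So $m$ is not parabolic when $\alpha(p-1)>1$.

Further tests for parabolicity of asymmetric marginals are given in [1] and [11]. Under Assumption 2.1, each is now a test for strong admissibility.

## APPENDIX: GAUSSIAN OVERLAP ESTIMATES

We prove Proposition 4.2 in three steps. The starting point is the identity

$$f(x+v+y-\theta)=f(x+y-\theta)\exp\{v\cdot(\theta-x-y)-|v|^2/2\}.$$

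Averaging it over $|y|\le1/L$ gives

$$\Big|\log\frac{q_{x+v}(\theta)}{q_x(\theta)}-v\cdot(\theta-x)+\frac{|v|^2}2\Big|\le\frac{|v|}L .\tag{23}$$

Let $0<s<1$ and $z=(1-s)x+sx'$. Applying (23) twice at $z$, the linear terms cancel, and

$$\int q_x^{1-s}q_{x'}^s\,d\nu\le\bar m(z)\exp\Big\{-\frac{s(1-s)}2|x-x'|^2+\frac{|x-x'|}L\Big\}.\tag{24}$$

If $x,x'\in K$, then $z\in K$, so Lemma 2.1 controls $\bar m(z)$.

For an edge $e$, let $n_e$ be the unit vector pointing from $e^-$ to $e^+$, and put

$$\xi_e(\theta)=n_e\cdot(\theta-x_e)+\frac{\log(w_{e^+}/w_{e^-})}{Ld_e}.$$

Taking $x=x_e$ and $v=\pm Ld_en_e/2$ in (23) gives

$$\Big|\log\frac{w_{e^\pm}q_{e^\pm}}{w_eq_e}\mp\frac{Ld_e}2\,\xi_e\Big|\le1 .\tag{25}$$

One of $\pm\xi_e$ is nonnegative, so (14) holds for any choice of the $\sigma_i$.

The prior may be singular, so we must keep the hyperplanes $\{\xi_e=0\}$ away from concentrations of its mass. This is the purpose of the $\sigma_i$.

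PROPOSITION A.1. *The $\sigma_i\in[0,1]$ can be chosen so that, for every edge $e$,*

$$w_e\int\exp(-L|\xi_e|/2)\,q_e\,d\nu\le CH_e/L .\tag{26}$$

PROOF. The probability measure $\nu_e=q_e\nu/\bar m(x_e)$ does not depend on the $\sigma_i$. We must arrange that $\int\exp(-L|\xi_e|/2)\,d\nu_e\le C/L$.

Enumerate $\mathcal N$ and choose the $\sigma_i$ in order. Suppose $e$ joins $i$ to an earlier vertex. For fixed $\theta$, $\xi_e(\theta)$ is then affine in $\sigma_i$ with slope $\pm1/d_e$, so

$$\int_0^1\exp(-L|\xi_e(\theta)|/2)\,d\sigma_i\le8/L .$$

Integrate against $\nu_e$ and sum over the at most $C$ such edges. Some value of $\sigma_i$ makes the sum at most $C/L$. Each edge is dealt with when its later endpoint is reached. □

PROPOSITION A.2. *With this choice and $L$ large, (15) holds, and $\sum_{l\notin e}\Gamma_{el}\le CH_e/L$ for every edge $e$.*

PROOF. Fix $e$, and note that $D\chi_i\chi_j\le\min(w_iq_i,w_jq_j)$. If $\{i,j\}$ is an edge and $\gamma_{ij}(e)\ne0$, then $\{i,j\}=e$. In that case (25) and (26) give $\Gamma_{ij}\le CH_e/L$.

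We show that every other term in the sums under consideration is at most

$$CH_e\exp(-L^2d^2/200+CLd),\tag{27}$$

where $d=d_{ij}$ for a term $\Gamma_{ij}$ and $d=d_{e'l}$ for a term $\Gamma_{e'l}$. In every case $d\ge\frac12$, by (7), and all the points involved are within $CLd$ of $x_e$. By (11) and Lemma 2.1, the vertex weights and $\bar m$ vary among these points by factors of at most $\exp(CLd)$.

First suppose $\{i,j\}$ is not an edge and $\gamma_{ij}(e)\ne0$. Bound the minimum by the geometric mean and use (24) with $s=\frac12$:

$$\Gamma_{ij}\le H_e\exp\{-L^2(d^2-d_e^2)/8+CLd\}.$$

By Lemma 4.1, $d^2-d_e^2\ge\max(\frac12,d^2-4)\ge d^2/9$. This gives (27).

Next consider $\Gamma_{e'l}$ with $l\notin e'$, where either $e'=e$ or $\gamma_{l,e'(l)}(e)\ne0$. By (14) and $\chi_l\le1$, we have $\chi_l\le\{3w_lq_l/(w_{e'}q_{e'})\}^s$ for $0<s<1$. Then (24) gives

$$\Gamma_{e'l}\le3H_e\exp(-L^2\Lambda/8+CLd),\qquad\Lambda=(1-s)d_{e'}^2+4s(1-s)d^2-d_e^2 .$$

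If $e'=e$, take $s=\frac1{10}$. By (7) and $d_e<2$, we have $d_e^2\le\frac{16}5d^2$. Hence

$$\Lambda=\tfrac1{10}\big(\tfrac{18}5d^2-d_e^2\big)\ge d^2/25 .$$

If $\gamma_{l,e'(l)}(e)\ne0$, take $s=\frac12$. Lemma 4.1, (7) and the choice of the nearer endpoint give $d_e^2\le d_{l,e'(l)}^2\le d^2+d_{e'}^2/4$. Hence

$$\Lambda=d_{e'}^2/2+d^2-d_e^2\ge\max(\tfrac14,d^2-4)\ge d^2/17 .$$

This proves (27) in all cases. At most $Cn^{2p}$ of these terms have $d\le n$. For large $L$ each is at most $CH_e\exp(-L^2d^2/400)$, so their sum is at most $CH_e/L$. □

PROPOSITION A.3. *With the same choice and $L$ large, (16) holds.*

PROOF. Let $I$ be the indicator of $\{\xi_e>0\}$, and put

$$\tilde\phi=\varepsilon_{e^-}+(\varepsilon_{e^+}-\varepsilon_{e^-})I,\qquad\omega=\exp(2-L|\xi_e|/2)+\sum_{l\notin e}\chi_l .$$

By (25), $1-\chi_{e^+}\le\omega$ where $I=1$, and $1-\chi_{e^-}\le\omega$ where $I=0$. Thus $|\chi_e^+-I|\le\omega$ and $|\phi_0-\tilde\phi|\le\omega$. Since $|\operatorname{Cov}(U,V)|\le E|U|$ whenever $0\le V\le1$,

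$$\operatorname{Cov}_x(\phi_0,\chi_e^+)\ge(\varepsilon_{e^+}-\varepsilon_{e^-})\operatorname{Var}_x(I)-2Q\omega(x).$$

By (3) and Propositions A.1 and A.2, $w_e\int\beta_e\,Q\omega\,dM\le CH_e/L$. It remains to show that $\operatorname{Var}_x(I)\ge1/C$ when $|x-x_e|\le1/L$.

For such $x$, (11) gives $|\xi_e(\theta)-n_e\cdot(\theta-x)|\le\tau$, where $\tau$ depends only on $p$ and $\kappa$. Let $\lambda=2(\tau+\kappa+1)$ and $Z_\pm=\exp\{\pm\lambda n_e\cdot(\theta-x)\}$. If $L\ge4\lambda$, the points $x\pm2\lambda n_e$ lie in $K_1$. Then (4) and Lemma 2.1 give

$$E_xZ_\pm\ge\exp(\lambda^2/2-\kappa\lambda)\ge2\exp(\lambda\tau),\qquad E_xZ_\pm^2\le\exp(2\lambda^2+2\kappa\lambda).$$

By the Paley–Zygmund inequality, the event $\{Z_\pm>\frac12E_xZ_\pm\}$ has posterior probability at least $(E_xZ_\pm)^2/(4E_xZ_\pm^2)\ge1/C$. On this event $\pm\xi_e>0$. So $I$ takes each of the values 0 and 1 with posterior probability at least $1/C$, as required. □

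Proposition 4.2 now follows from (25) and Propositions A.2 and A.3.
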